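# A SHORT PROOF OF A CORRECTED FORM OF THE GAO–TONG MODEL SELECTION THEOREM

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Gao and Tong (2002) use two cross-validation criteria to choose the linear regressors, the nonparametric regressors and the bandwidth of a partially linear time series model. Their main theorem asserts that all three choices are consistent for geometrically α-mixing data with martingale difference errors. As printed, the theorem is false. We prove all of its conclusions, for the same procedure, after adding four conditions. These concern the behaviour of the smoother outside the support of the weight function, nondegeneracy of the weighted criterion, the smallest bandwidth in dimension nine or more, and the size and number of the data splits. Examples show that none of the four can simply be deleted. The proof rests on one martingale inequality and on Hoeffding's bounds for sampling without replacement.

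*Key words and phrases:* Bandwidth, cross-validation, mixing process, partially linear model, variable selection.

## 1. Introduction

A kernel fit to a time series deteriorates quickly as lags are added. One remedy is to let some regressors enter linearly, as in

$$Y_t=U_t^\tau\beta+\phi(X_t)+e_t,\qquad t=1,\dots,T,\tag{1.1}$$

where $U_t\in R^p$, $X_t\in R^q$ and $e_t=Y_t-E[Y_t|U_t,X_t]$. It then remains to decide which components of $U_t$ and $X_t$ to keep.

Cross-validation (CV) has been studied for each half of this problem. For linear regressors see Shao (1993), and for nonparametric regressors see Zhang (1991), Cheng and Tong (1993) and Yao and Tong (1994). For bandwidth choice under dependence see Härdle and Vieu (1992) and Xia and Li (2002).

Gao and Tong (2002), hereafter GT, combine the two halves, and their Theorem 2.3 asserts joint consistency. A different, simultaneous procedure is studied in Gao and Tong (2004). The only proof of GT's theorem known to us is their own. It refers its main steps to Cheng and Tong (1993), Gao and Yee (2000), Härdle, Hall and Marron (1988) and Shao (1993), and uses a central limit theorem for quadratic forms (see Gao and Anh 2000).

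The theorem cannot be proved exactly as printed, because it has counterexamples. We prove it under GT's assumptions together with the supplementary Assumption A.6. The proof has the following features.

(i) Dependence is handled once, in Lemma B.2, which bounds single and double sums by their $L^2$ norms. No central limit theorem or joint density is used.

(ii) The random denominator of the smoother is removed by an algebraic identity, and the resulting third-order terms by smoothing on a finer scale. Only one double sum needs a sharp estimate.

(iii) Given the data, a Monte Carlo split is a simple random sample. The choice of linear regressors therefore reduces to a finite population variance calculation.

Several ingredients are borrowed. The decomposition of CV into a squared error and a cross term, and the passage from averaged to integrated error, go back to Härdle and Marron (1985) and Marron and Härdle (1986). That smoothing errors affect the estimate of $\beta$ only at second order is the idea of Robinson (1988). The form of expansion (2.3) is Shao's. Splitting time into residue classes is a standard device (see Hoeffding 1963, Section 5), and the notation $\prec$ is adapted from Erdős, Knowles and Yau (2013).

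Section 2 states the results, Section 3 gives the counterexamples, and Section 4 discusses what remains open. The assumptions are in Appendix A and the proofs in Appendices B and C.

## 2. CV criteria and their consistency

Let $A$ and $D$ range over the nonempty subsets of $A_0=\{1,\dots,p\}$ and $D_q=\{1,\dots,q\}$. Write $U_{tA}$, $\beta_A$ and $X_{tD}$ for the corresponding subvectors, $d=|D|$, and $f_D$ for the density of $X_{tD}$. For a given $D$ put

$$\eta_{tA}=U_{tA}-E[U_{tA}|X_{tD}],\qquad \Delta_{A,D}=E[\eta_{tA}\eta_{tA}^\tau],\qquad \beta(A,D)=\Delta_{A,D}^{-1}E[\eta_{tA}Y_t].$$

The best partially linear approximation to $\Psi=E[Y_t|U_t,X_t]$ based on $(A,D)$ is $\psi_{A,D}=E[Y_t|X_{tD}]+\eta_{tA}^\tau\beta(A,D)$. Let $\mathcal D_1$ consist of those $D$ for which $\phi(X_t)$ is almost surely a function $\phi_D(X_{tD})$.

ASSUMPTION 2.1. Every $\Delta_{A,D}$ is positive definite. There is a unique smallest nonempty set $A_*$ containing $\{j:\beta_j\ne0\}$, and a unique member $D_*$ of $\mathcal D_1$ of least cardinality.

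REMARK 2.1. We have $\psi_{A,D}=\Psi$ exactly when $A\supseteq A_*$ and $D\in\mathcal D_1$, and then $\beta(A,D)=\beta_A$. For the "only if" part, subtract conditional means given $X_t$ and use $\Delta_{A_0,D_q}>0$. GT's Assumption 2.2 asks for such a $D$ for every $A$, which is compatible with a unique $A_*$ only if $p=1$. Assumption 2.1 is the weaker condition evidently intended.

### 2.1. Selection of nonparametric regressors

A *response* $R_t$ is a fixed linear combination of $Y_t$ and the components of $U_t$. Its leave-one-out smoother and residual are

$$\hat R_t=\frac{\sum_{s\ne t}K_D((X_{sD}-X_{tD})/h)R_s}{\sum_{s\ne t}K_D((X_{sD}-X_{tD})/h)},\qquad \tilde R_t=R_t-\hat R_t,$$

with $0/0=0$. The *full smoother* retains the terms $s=t$. Let $\hat\beta$ be the least squares coefficient of $\tilde Y_t$ on $\tilde U_{tA}$. The pair $(\hat D_0(A),\hat h(A))$ minimises

$$\mathrm{CV1}(A,D,h)=\frac1T\sum_t(\tilde Y_t-\tilde U_{tA}^\tau\hat\beta)^2w(X_t)$$

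over $D$ and $h\in H_{TD}=[a_DT^{-1/(4+d)-c_D},\,b_DT^{-1/(4+d)+c_D}]$. Here $0<a_D<b_D$ and $0<c_D<1/\{2(4+d)\}$.

With $\sigma^2=Ee_t^2$ and $\Sigma_D=\int uu^\tau K_D(u)\,du$, define

$$C_{1D}=\sigma^2\int K_D^2\;E\frac{w(X_t)}{f_D(X_{tD})},\qquad C_{2D}=E[w(X_t)B_D(X_{tD})^2],\tag{2.1}$$

where $B_D=\operatorname{tr}\{\Sigma_D(\tfrac12\nabla^2\phi_D+\nabla\phi_D\nabla f_D^\tau/f_D)\}$. Set

$$h_0=\left\{\frac{|D_*|\,C_{1D_*}}{4\,C_{2D_*}T}\right\}^{1/(4+|D_*|)}.\tag{2.2}$$

This makes explicit the constant in GT's target $C_{D_*}T^{-1/(4+|D_*|)}$.

THEOREM 2.1. *Under Assumptions 2.1, A.1–A.4 and A.6(i)–(iii), for every $A\supseteq A_*$,*
$$P(\hat D_0(A)=D_*)\to1\quad\text{and}\quad \hat h(A)/h_0\to_p1.$$

The proof is in Appendix B.

### 2.2. Selection of parametric regressors

Let $Z_t$ and $V_t$ be the residuals of $Y_t$ and $U_t$ from the full smoother at $(\hat D_0(A_0),\hat h(A_0))$. GT use the symbol $V_{tA}$ in two ways, and we treat both.

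- Under *common smoothing*, $V_{tA}$ is the subvector of $V_t$. This is the version required by their identity $V\beta=V_A\beta_A$.
- Under *separate smoothing*, $V_{tA}$ is the residual of $U_{tA}$ from the full smoother at $(\hat D_0(A),\hat h(A))$. This is their definition (2.11).

Independently of the data, draw $b$ sets uniformly, with or without replacement, from the subsets $S\subset\{1,\dots,T\}$ of size $T_v=T-T_c$. Write $\operatorname{Av}$ for the average over these sets, $\langle\cdot\rangle_S$ for the mean over $t\in S$, and $\langle\cdot\rangle$ for the mean over all $t$. Let $\hat\beta_{A,S^c}$ be the least squares coefficient of $Z_t$ on $V_{tA}$ over $S^c$. Then $\hat A$ minimises

$$\mathrm{MCCV}(A)=\operatorname{Av}\langle(Z-V_A^\tau\hat\beta_{A,S^c})^2\rangle_S .$$

THEOREM 2.2. *Let $p\ge2$, and let Assumptions 2.1 and A.1–A.6 hold.*

(i) *If $A\not\supseteq A_*$, then $\mathrm{MCCV}(A)\ge\sigma^2+c+o_p(1)$ for some $c>0$.*

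(ii) *There is $\Lambda_T\to_p\sigma^2$, not depending on $A$, such that for $A\supseteq A_*$,*
$$\mathrm{MCCV}(A)=\Lambda_T+\{\sigma^2|A|+o_p(1)\}/T_c.\tag{2.3}$$

The main result follows.

THEOREM 2.3. *Under Assumptions 2.1 and A.1–A.6,*
$$P\big(\hat A=A_*,\ \hat D_0(\hat A)=D_*\big)\to1\quad\text{and}\quad\hat h(\hat A)/h_0\to_p1.$$

Both theorems are proved in Appendix C.

## 3. Examples

These examples show why Assumption A.6 is present, and the proofs do not depend on them. The first three have $p=1$ and satisfy GT's assumptions as printed. The last two satisfy them as read in Remark 2.1.

Unless stated otherwise, the $X_t$ are i.i.d. uniform on $(0,1)^q$, the kernels are products of triangular densities, and $w$ is the indicator of $[1/3,2/3]^q$. The variables $e_t,\xi_t,\xi_t'$ are independent and equal $\pm1/4$ with equal probability.

EXAMPLE 3.1 (A.6(i) fails). Let $q=1$, $U_t=\xi_t+g(X_t)$ and $Y_t=U_t+g(X_t)+e_t$, with $g(x)=\frac12\sin(1/x)$. The smoothing bias $B$ of $g$ satisfies $|B(x)|\le C\min(1,h/x^2)$. On $[a\sqrt h,2a\sqrt h]$, with $a$ small, integration by parts gives $B=-g+O(a^2)$. Hence $EB^2\asymp h^{1/2}$.

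By Remark B.1, $\hat\beta-1\asymp h^{1/2}$ uniformly on $H_{TD}$. Then (B.9) and Lemma B.4 give $\mathrm{CV1}-\langle we^2\rangle\asymp h$. Thus $T^{1/5}\hat h\to_p0$.

EXAMPLE 3.2 (A.6(ii) fails). In the same model, let $g$ be smooth on $[0,1]$, bounded by $1/2$, and zero on $[1/4,3/4]$. Then $C_{2D}=0$, and Lemma B.1 gives $T^{1/5}\hat h\to_p\infty$.

EXAMPLE 3.3 (A.6(iii) fails). Let $q=9$, $c_{D_q}=0.036$, $U_t=\xi_t$ and $Y_t=U_t+\|X_t\|^2/18+e_t$. Keep $X_t$ constant over blocks of time, with a fresh uniform value in each block. A block has length two if its first two errors agree, and length five otherwise. The block lengths are bounded and aperiodic, and the stationary version satisfies A.1.

At the smallest bandwidth $Th^9\to0$. All but a vanishing fraction of points are therefore smoothed within their own block, and $\hat\beta\to_p1$. The expected sum of squared leave-one-out errors is $0$ in a short block and $(5/4)^2(5-3/5)\sigma^2$ in a long one. The mean block length is $7/2$, so $\mathrm{CV1}\to_p\frac{55}{56}\sigma^2Ew$. This is below the limit $\sigma^2Ew$ obtained at $D_*$ with $h\asymp T^{-1/13}$.

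EXAMPLE 3.4 (too many splits for A.6(iv)). Let $p=2$ and $q=1$, with a Gaussian kernel, $T_c=\lceil\log\log T\rceil$ and $b=T^2$. Let $g$ be smooth on $[0,1]$, zero on $[0,1/2]$, and with values in $(0,1]$ elsewhere. Put $U_{t1}=(\xi_t+\frac14)g(X_t)$, $U_{t2}=\xi_t'$ and $Y_t=U_{t1}+X_t^2/4+e_t$.

A fraction $1/8+o_p(1)$ of the points have $X_t<1/4$ and $Z_t>1/8$. At these points $0<-V_{t1}\le\exp(-cT^{2/5})$. Since $b\,9^{-T_c}\to\infty$, with probability tending to one some $S^c$ contains only such points. Its coefficient is exponentially large, so $\mathrm{MCCV}(\{1\})\to_p\infty$. In contrast, $\mathrm{MCCV}(\{2\})=O_p(1)$, because $\min_t|V_{t2}|\to_p1/4$.

EXAMPLE 3.5 ($T_c$ too large for A.6(iv)). Use common smoothing with $p=2$, $q=3$, $T_c=\lceil T^{0.9}\rceil$ and $b=T$. With $g(x)=\|x\|^2/6$, put $U_{t1}=\xi_t$, $U_{t2}=\xi_t'+g(X_t)$ and $Y_t=U_{t1}+g(X_t)+e_t$. Boundary bias gives $EB^2\asymp h^3$.

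By Remark B.1, the vector $s=\langle V(Z-V^\tau\beta)\rangle$ has $s_1=o_p(h_0^3)$ and $s_2\asymp h_0^3\gg T_c^{-1/2}$. Repeat the proof of Lemma C.1 with the scaling $h_0^{-3}$ in place of $T_c^{1/2}$. Sampling fluctuations now vanish, and

$$\mathrm{MCCV}(A)=\Lambda_T-s_A^\tau\Delta_{A,D_*}^{-1}s_A+o_p(h_0^6).$$

Hence $\{1,2\}$ is preferred to $A_*=\{1\}$.

## 4. Discussion

Three of GT's hypotheses are not needed: integrability of the kernel's Fourier transform, their identifiability condition A.5(i), and the rate $T^2/(T_c^2b)\to0$. In place of the last, $b$ may tend to infinity arbitrarily slowly.

Each part of A.6 excludes a real failure. We do not claim that every clause of A.6(i) is necessary, or that the exponents in A.6(iv) are sharp. In particular, we have not determined whether separate smoothing tolerates a larger $T_c$ than A.6(iv) allows.

## APPENDIX A

Below, $C$ and $c$ are positive constants that may change from line to line. Assumptions A.1–A.5 are implied by GT's assumptions with the same numbers, their smoothness condition being read on an open set.

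ASSUMPTION A.1. The process $(Y_t,U_t,X_t)$ is strictly stationary, and its mixing coefficients $\alpha(k)$ decay geometrically. Also $E[e_t|\Omega_t]=0$ and $E[e_t^2|\Omega_t]=\sigma^2>0$, where $\Omega_t$ is generated by $U_t$, $X_t$ and the earlier observations.

ASSUMPTION A.2. Each $K_D$ is a symmetric Lipschitz probability density with finite second moment.

ASSUMPTION A.3. The weight $w\ge0$ is bounded and has compact support, whose projection on the coordinates $D$ is $S_D$. Near $S_D$, the density $f_D$ is positive, and $f_D$, $E[Y_t|X_{tD}=\cdot\,]$ and $E[U_t|X_{tD}=\cdot\,]$ are twice continuously differentiable.

ASSUMPTION A.4. For all $l$ and $D$, $\sup_xE[\|U_t\|^l|X_{tD}=x]<\infty$.

ASSUMPTION A.5. $T_c\to\infty$, $T_c/T\to0$ and $b\to\infty$.

For a response $R_t$, define

$$m(x)=E[R_t|X_{tD}=x],\qquad m_h(x)=\frac{E[K_D((X_{tD}-x)/h)R_t]}{E[K_D((X_{tD}-x)/h)]}.$$

ASSUMPTION A.6 (supplementary).

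(i) $X_t$ and $Y_t$ have moments of all orders. For each $D$, $K_D(0)>0$, and $f_D$ and $f_D\,E[Y_t|X_{tD}=\cdot\,]$ are bounded. For some $\kappa\in(2,4]$, all $D$ and all responses,
$$E\{m_h(X_{tD})-m(X_{tD})\}^2=O(h^\kappa).$$

(ii) $C_{2D}>0$ for $D\in\mathcal D_1$, and $E[w(X_t)(\Psi-\psi_{A,D})^2]>0$ for $A\supseteq A_*$ and $D\notin\mathcal D_1$.

(iii) $c_D<4/\{d(4+d)\}$.

(iv) If $p\ge2$, then $\log b=o(T_c)$ and $T_c=O(h_0^{-\lambda})$, for some $\lambda<2\kappa$ under common smoothing and some $\lambda<\kappa$ under separate smoothing.

REMARK A.1. Part (i) is present because the least squares steps are unweighted. Suppose the kernel has compact support and the regression functions have bounded first and second derivatives. Then $\kappa=4$ for a Gaussian design, where the bias is $O(h^2(1+\|x\|))$. For a Lipschitz density bounded below on a box, $\kappa=3$: the bias is $O(h)$ on a boundary layer of probability $O(h)$, and $O(h^2)$ elsewhere.

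Part (ii) is used by GT without proof, in their Lemma B.1 and (B.27). Part (iii) says that $Th^d\ge T^c$ on $H_{TD}$, and is automatic for $d\le8$. Under common smoothing, the upper bound on $T_c$ in (iv) is automatic if $|D_*|<2\kappa-4$.

## APPENDIX B

Fix $D$, drop it from $K_D$ and $f_D$, and put

$$n=Th^d,\qquad r=h^4+n^{-1},\qquad\rho=h^\kappa+n^{-1},\qquad L=\lceil\log^2T\rceil.$$

All estimates are uniform in $h\in H_{TD}$. Theorem 2.1 will follow from the next expansion.

LEMMA B.1. *Let Assumptions 2.1, A.1–A.4, A.6(i) and A.6(iii) hold, and let $A\supseteq A_*$. Then*

$$\mathrm{CV1}(A,D,h)-\langle we^2\rangle=\begin{cases}C_{1D}/n+C_{2D}h^4+o_p(r),&D\in\mathcal D_1,\\ E[w(\Psi-\psi_{A,D})^2]+o_p(1),&D\notin\mathcal D_1.\end{cases}$$

Its proof uses three further lemmas, stated under the same assumptions, and the following conventions.

Write $\xi\prec a$, or $\xi=O_\prec(a)$, if for every $c>0$, with probability tending to one, $|\xi|\le T^ca$ simultaneously for all indices and parameters. Thus $L\prec1$. A term is *negligible* if it is $O_\prec(T^{-c}r)$ for some $c>0$.

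Let $\Theta_t$ list $X_t,U_t,Y_t,e_t,w(X_t)$ and the conditional means of $(Y_t,U_t)$ given each subvector of $X_t$. Let $Q$ be its law, and let $\mu$ be $TQ$ plus unit masses at $\Theta_1,\dots,\Theta_T$. We write $QF$ and $\mu F$ for integrals.

A function of $z$ and of finitely many parameters is *tame* if, for some $C$ and all $u\ge T$, it is bounded by $u^C$ and jointly $u^C$-Lipschitz on the ball of radius $u$. Parameters have norm at most $T$. All functions to which Lemma B.2 is applied below are tame, because $K$ is Lipschitz, $h\ge1/T$, and the other denominators are at least one.

Since $\Theta_t$ has all moments, $\max_t\|\Theta_t\|\prec1$. Likewise the region $\|z\|>T^c$ contributes less than any power of $T$ to the $Q$-integral of a tame function. We omit additive errors that can be made smaller than any prescribed power of $T$. Bounds on functions of $z$ therefore need only be checked for $z$ in the range of $\Theta_t$ with $\|z\|\prec1$.

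LEMMA B.2. *Let $F$ and $H$ be tame and nonrandom.*

(i) $\max_{k\le T}\big|\sum_{t\le k}\{F(\Theta_t)-QF\}\big|\prec(\mu F^2)^{1/2}$.

(ii) *If $0\le F\prec a$, then $\mu F\prec TQF+a$.*

(iii) *If $H(z,z')$ has $Q$-integral zero in each argument, then*
$$\sum_{|s-t|\ge L}H(\Theta_s,\Theta_t)\prec\Big(\iint H^2\,d\mu\,d\mu\Big)^{1/2}.$$

*Proof.* Let $d_t$ be square integrable martingale differences, and put $W=\sum_t\{d_t^2+E[d_t^2|\text{past}]\}$. Theorem 2.1 of Bercu and Touati (2008) states that for $x,y>0$,

$$P\Big(\Big|\sum d_t\Big|\ge x,\ W\le y\Big)\le2e^{-x^2/(2y)}.$$

Take $y=2^j$ and $x^2=2Ly$ for $|j|\le L$. When $W\le T^C$ this gives

$$\sum d_t\prec W^{1/2},\tag{B.1}$$

with failure probability $O(Le^{-L})$. Hence (B.1) holds simultaneously on any parameter grid of polynomial size, and for tame summands it extends to all parameter values.

Let $Q_t$ be the conditional law of $\Theta_t$ given the observations up to time $t-L$. For each set $I$, the definition of $\alpha$ gives $E|Q_t(I)-Q(I)|\le2\alpha(L)$. Divide the ball $\|z\|\le T$ into polynomially many cells $I$ of diameter $T^{-k}$. Every function $F$ that is tame with constant $C$ satisfies

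$$|Q_tF-QF|\le2T^{C-k}+T^C\sum_I|Q_t(I)-Q(I)|+\int_{\|z\|>T}\|z\|^C\,d(Q_t+Q).$$

Here $k$ is arbitrary. The last two terms do not depend on $F$, and their means are smaller than any power of $T$. So $Q$ may replace $Q_t$, even when $F$ is random.

Now let $F_t$ be tame and determined by the observations up to time $t-L$. Along each residue class modulo $L$, the variables $F_t(\Theta_t)-Q_tF_t$ are martingale differences. Summing (B.1) over the $L$ classes gives

$$\sum_t\{F_t(\Theta_t)-QF_t\}\prec\Big[\sum_t\{F_t(\Theta_t)^2+QF_t^2\}\Big]^{1/2}.\tag{B.2}$$

The choice $F_t=F\,1\{t\le k\}$ proves (i). For (ii), part (i) gives $\mu F-2TQF\prec(a\,\mu F)^{1/2}$, and we solve for $\mu F$.

For (iii), take $F_t(z)=\sum_{s\le t-L}H(\Theta_s,z)$, replaced by zero if one of these $\Theta_s$ has norm above $T$. Then $QF_t=0$, and (i) gives $F_t(z)^2\prec\int H(\cdot,z)^2d\mu$. Insert this in (B.2), and repeat with the arguments of $H$ exchanged. ∎

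LEMMA B.3. *Let $\delta_t=\hat R_t-m(X_{tD})$, for either the leave-one-out or the full smoother. Let $\zeta_t$ be a linear function of $\Theta_t$ with $E[\zeta_t|X_{tD}]=0$. Then*

$$\delta_t\prec1,\qquad\langle\delta^2\rangle\prec\rho,\qquad\langle\zeta\delta\rangle\prec\rho.$$

*Proof.* The first bound holds because $|\hat R_t|\le\max_s|R_s|$. Define

$$K_s(x)=K((X_{sD}-x)/h),\qquad\nu(x)=TEK_s(x),\qquad v=1/(1+\nu).$$

Since $K(0)>0$, we have $\nu\ge cTP(X_{tD}\in I)$ on each cube $I$ of side $ch$. Each such cube therefore contributes at most $C$ to $TQv$. Counting cubes and using Lemma B.2(ii),

$$\mu v\prec h^{-d}=T/n.\tag{B.3}$$

Let $\chi=\min\{1,(\nu-1)_+\}$ and $B=\chi\,(m_h-m)$. Put

$$\ell(x,\Theta_s)=\frac{\chi(x)K_s(x)\{R_s-m_h(x)\}}{\nu(x)},\qquad N(x)=\sum_s\ell(x,\Theta_s),\qquad M(x)=\sum_s\frac{K_s(x)}{\nu(x)}-1.$$

By construction $Q\ell(x,\cdot)=0$. Where $\nu\ge1$, Jensen's inequality gives $|m_h|^l\le C_lT$ for every $l$, so $m_h\prec1$. Lemma B.2(i)–(ii) now gives

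$$\ell(x,\cdot)\prec v(x),\qquad\mu|\ell(x,\cdot)|\prec1,\qquad N\prec v^{1/2},\qquad M\prec v^{1/2}\ \text{ where }\nu\ge2.\tag{B.4}$$

Let $N_t$ and $M_t$ be $N(X_{tD})$ and $M(X_{tD})$ with the term $s=t$ removed. The removal changes them by $O_\prec(v_t)$, where $v_t=v(X_{tD})$. Put $u_t=\delta_t-B(X_{tD})$. When $\nu(X_{tD})\ge2$, the definition of the leave-one-out smoother is the identity

$$u_t=N_t-M_tu_t.\tag{B.5}$$

Starting from $u_t\prec1$ and substituting twice, we obtain

$$u_t\prec v_t^{1/2},\qquad u_t=N_t+O_\prec(v_t).\tag{B.6}$$

Restoring the terms $s=t$ gives (B.6) for the full smoother too. When $\nu(X_{tD})<2$, (B.6) is trivial because $v_t>1/3$.

By A.6(i) and Lemma B.2(ii), $\mu B^2\prec T\rho$. Together with (B.3) and (B.6), this gives $\langle\delta^2\rangle\prec\rho$. Finally,

$$\sum_t\zeta_t\delta_t=\sum_t\zeta_tB(X_{tD})+\sum_{s\ne t}\zeta_t\ell(X_{tD},\Theta_s)+O_\prec(\mu v).$$

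The first sum is $O_\prec((T\rho)^{1/2})$ by Lemma B.2(i). In the second, pairs with $|s-t|<L$ contribute $O_\prec(\mu v)$ by (B.4). The other pairs contribute $O_\prec((\mu v)^{1/2})$ by Lemma B.2(iii) and (B.4). Since $T\rho\ge1$, all these terms are $O_\prec(T\rho)$. ∎

LEMMA B.4. *If $D\in\mathcal D_1$ and $R_t=Y_t-U_t^\tau\beta$, then*

$$\langle w\tilde R^2\rangle=\langle we^2\rangle+C_{1D}/n+C_{2D}h^4+o_p(r).$$

*Proof.* Let $J$ be a small compact neighbourhood of $S_D$. The functions $f$ and $mf$ are bounded, and $\int_{\|u\|>c/h}K=o(h^2)$. Taylor's formula therefore gives, uniformly on $J$,

$$\nu=nf\{1+O(h^2)\},\qquad\chi=1,\qquad B=h^2B_D+o(h^2).\tag{B.7}$$

One more substitution in (B.5) gives $u_t=N_t-M_tN_t+O_\prec(n^{-3/2})$ when $X_{tD}\in J$. Since $\tilde R_t=e_t-B(X_{tD})-u_t$, up to a negligible term we have

$$\langle w\tilde R^2\rangle-\langle we^2\rangle=\big\langle w\{(B+N)^2+2eMN\}\big\rangle-2\langle weB\rangle-\frac2T\sum_tw(X_t)e_tN_t.\tag{B.8}$$

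The middle term is $O_\prec(T^{-1/2}h^2)$ by Lemma B.2(i). It is negligible because $T^{-1/2}h^2\le h^{d/2}r$.

*Step 1: the first average may be replaced by its $Q$-integral.* Here $M$ and $N$ are held fixed in the integration. The integrand is a sum of four products $\zeta(z)G(x)$, where $x$ is the $X_D$-coordinate of $z$ and

$$(\zeta,G)=(wB^2,1),\quad(2wB,N),\quad(w,N^2),\quad(2we,MN).$$

In each case $\zeta\prec a$ and $G\prec r/a$ on $J$, with $a=h^4,h^2,1,1$ respectively.

Put $\gamma=n^{-1/(d+1)}$. For $x,y\in J$ with $\|x-y\|\le\gamma h$, the Lipschitz property of $K$ and (B.7) give $\ell(x,\cdot)-\ell(y,\cdot)\prec(\gamma+h)/n$. By Lemma B.2(i) and (B.4),

$$N(x)-N(y)\prec\{(\gamma+h)/n\}^{1/2}.$$

The same bound holds for $M$, with $K_s/\nu$ in place of $\ell$. Hence $G(x)-G(y)\prec(\gamma+h)^{1/2}r/a$.

Rescale a fixed Lipschitz density on the unit ball to a density $k$ on the ball of radius $\gamma h$. At negligible cost we may replace $G(x)$ by $\int_Jk(x-y)G(y)\,dy$, in both the average and the integral. By Lemma B.2(i)–(ii),

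$$\langle\zeta\,k(\cdot-y)\rangle-Q\{\zeta\,k(\cdot-y)\}\prec a(n\gamma^d)^{-1/2}=a\gamma^{1/2}.$$

Multiplying by $G(y)$ and integrating over $J$ gives $O_\prec(\gamma^{1/2}r)$, which is negligible.

*Step 2: reduction to one double sum.* We have $Q(weMN)=0$ because $E[e_t|X_t]=0$, and $Q(wB^2)=C_{2D}h^4+o(h^4)$. By (B.7), $TQ\{w|\ell(\cdot,z)|\}\prec1$. Thus $Q(wBN)$ is the sample mean of the centred function $z\mapsto TQ\{wB\,\ell(\cdot,z)\}$, which is $O_\prec(h^2)$. It is therefore $O_\prec(T^{-1/2}h^2)$, and negligible.

What remains of (B.8) is

$$Q(wN^2)-\frac2T\sum_tw(X_t)e_tN_t=\frac1T\sum_t\Gamma(\Theta_t,\Theta_t)+\frac1T\sum_{s\ne t}H(\Theta_s,\Theta_t),$$

where

$$\Gamma(z,z')=TQ\{w\,\ell(\cdot,z)\ell(\cdot,z')\},\qquad H(\Theta_s,\Theta_t)=\Gamma(\Theta_s,\Theta_t)-2w(X_t)e_t\,\ell(X_{tD},\Theta_s).$$

The kernel $H$ is centred in each argument. Also $H\prec1/n$, and $\iint|H|\,d\mu\,d\mu\prec T$ by (B.4). By Lemma B.2(iii), the pairs with $|s-t|\ge L$ contribute $O_\prec((Tn)^{-1/2})=O_\prec(h^{d/2}/n)$, which is negligible.

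*Step 3: the pairs with $|s-t|<L$.* For $x\in J$,

$$\ell(x,\Theta_s)=e_sK_s(x)/\nu(x)+O_\prec(h^c/n).$$

Indeed, if $\|X_{sD}-x\|\le h^{1/2}$, then $m(X_{sD})-m_h(x)=O(h^{1/2})$. Otherwise $K_s(x)=O(h^{1/(d+1)})$. The latter holds because $K\ge K(u)/2$ on a ball of radius $cK(u)$ about $u$, so the finite second moment forces $K(u)^{d+1}\|u\|^2\le C$.

Hence, up to $O_\prec(h^c/n)$, we have $\Gamma=e_se_t\Gamma_0(X_s,X_t)$ and $H=e_se_tH_0(X_s,X_t)$. Here

$$\Gamma_0(X_s,X_t)=TQ\{wK_sK_t/\nu^2\},\qquad H_0(X_s,X_t)=\Gamma_0(X_s,X_t)-\frac{2w(X_t)K_s(X_{tD})}{\nu(X_{tD})},$$

and both are $O(1/n)$.

Group the pairs with $0<|s-t|<L$ by their later index. Up to a negligible term they contribute $T^{-1}\sum_te_ta_t$, where $a_t\prec1/n$ is $\Omega_t$-measurable. By (B.1) this is $O_\prec(T^{-1/2}/n)$, which is negligible.

By Lemma B.2(i), the diagonal contributes $\sigma^2E\Gamma_0(X_t,X_t)$ plus a negligible term. Since $TEK_s(x)^2=nf(x)\{\int K^2+o(1)\}$ on $J$, this equals $\{C_{1D}+o(1)\}/n$. ∎

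*Proof of Lemma B.1.* Put $R_t=Y_t-U_{tA}^\tau\beta(A,D)$ and $\theta=\hat\beta-\beta(A,D)$. Then

$$\mathrm{CV1}(A,D,h)=\langle w(\tilde R-\tilde U_A^\tau\theta)^2\rangle.\tag{B.9}$$

The variable $\zeta_t=R_t-m(X_{tD})=Y_t-\psi_{A,D}$ is orthogonal to $\eta_{tA}$. Lemmas B.2(i) and B.3 therefore give

$$\langle\tilde U_A\tilde U_A^\tau\rangle=\Delta_{A,D}+o_p(1),\qquad\langle\tilde U_A\tilde R\rangle=\langle\eta_A\zeta\rangle+O_\prec(\rho)\prec T^{-1/2}+\rho.$$

As $\kappa>2$, it follows that $\theta\prec T^{-c}r^{1/2}$.

In particular $\mathrm{CV1}=E[w\zeta^2]+o_p(1)$. Since $\zeta_t=e_t+\Psi-\psi_{A,D}$, this settles the case $D\notin\mathcal D_1$.

If $D\in\mathcal D_1$, then $\zeta_t=e_t$. The Taylor argument for (B.7) applies to every response. With (B.6), it shows that all smoothing errors are $O_\prec(r^{1/2})$ where $w>0$. Thus

$$\langle w\tilde U_A\tilde R\rangle=\langle w\eta_Ae\rangle+O_\prec(r^{1/2})\prec r^{1/2}.$$

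The terms of (B.9) that contain $\theta$ are therefore negligible, and Lemma B.4 completes the proof. ∎

*Proof of Theorem 2.1.* By A.6(ii) and Lemma B.1, $\mathrm{CV1}-\langle we^2\rangle$ has a positive limit when $D\notin\mathcal D_1$. When $D\in\mathcal D_1$, it equals $\{1+o_p(1)\}(C_{1D}/n+C_{2D}h^4)$ uniformly in $h$, so its minimum has exact order $T^{-4/(4+d)}$. This order is smallest at $D_*$ alone.

At $D_*$, with $u=h/h_0$, the criterion is $\{1+o_p(1)\}C_{2D_*}h_0^4(4u^{-d}/d+u^4)$. The last factor has its unique minimum at $u=1$ and tends to infinity at both ends of $(0,\infty)$. Since $h_0\in H_{TD_*}$ for large $T$, we get $\hat h(A)/h_0\to_p1$. ∎

REMARK B.1. The following facts are used only in Section 3. Lemmas B.3 and B.4 do not need $\kappa>2$. For two responses with population residuals $\zeta,\zeta'$ and biases $B,B'$, the estimates in the proof of Lemma B.3 give

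$$\langle\tilde R\tilde R'\rangle=E\zeta\zeta'+EBB'+O_\prec\big(T^{-1/2}+(\rho/n)^{1/2}\big)$$

for either smoother.

## APPENDIX C

We use the following consequences of Theorems 2 and 4 of Hoeffding (1963). Let $\xi$ be the mean of a simple random sample of size $k$, minus the population mean.

- $E\xi^4$ is at most $3/k^2$ times the fourth central moment of the population.
- If the population lies in an interval of length $a$, then $P(|\xi|\ge x)\le2e^{-2kx^2/a^2}$.

Also, for any numbers $F_t$, the Cauchy–Schwarz inequality on $S^c$ gives

$$\max_S|\langle F\rangle_S-\langle F\rangle|\le\frac{(T_cT)^{1/2}}{T_v}\langle F^2\rangle^{1/2}=o(1)\langle F^2\rangle^{1/2}.\tag{C.1}$$

The next lemma makes no assumption about dependence.

LEMMA C.1. *Let $Z_t=V_t^\tau\beta+\epsilon_t$ be any array with $V_t\in R^k$ such that*

$$\langle VV^\tau\rangle\to_p\Delta>0,\qquad\langle VV^\tau\epsilon^2\rangle\to_p\sigma^2\Delta,\qquad\langle V\epsilon\rangle=o_p(T_c^{-1/2}),\qquad\langle\|V\|^8+\epsilon^8\rangle=O_p(1).$$

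*If A.5 holds and $\log b=o(T_c)$, then*
$$\mathrm{MCCV}=\operatorname{Av}\langle\epsilon^2\rangle_S+\{k\sigma^2+o_p(1)\}/T_c.$$

*Proof.* Put $G_S=\langle VV^\tau\rangle_{S^c}$ and $g_S=T_c^{1/2}\langle V\epsilon\rangle_{S^c}$. Let $E_*$ denote expectation given the data. The variance formula for simple random sampling and the fourth moment bound give

$$E_*g_Sg_S^\tau\to_p\sigma^2\Delta,\qquad E_*\|g_S\|^4=O_p(1),\qquad E_*\|G_S-\Delta\|^2\to_p0.$$

Since $b\to\infty$, Chebyshev's and Markov's inequalities give the same three statements with $\operatorname{Av}$ in place of $E_*$.

For a large constant $a$, we have $\langle VV^\tau1\{\|V\|\le a\}\rangle\ge3\Delta/4$ with probability tending to one. Apply the exponential bound to the entries of this truncated matrix. It shows that $G_S\ge\Delta/2$ for all $b$ splits, outside an event of conditional probability $Cbe^{-cT_c}\to0$.

On the remaining event, the estimation error $\theta_S$ satisfies $T_c^{1/2}\theta_S=G_S^{-1}g_S$, and $\|G_S^{-1}-\Delta^{-1}\|\le C\min(1,\|G_S-\Delta\|)$. Hence

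$$\operatorname{Av}\|T_c^{1/2}\theta_S-\Delta^{-1}g_S\|^2\le C\big(\operatorname{Av}\|G_S-\Delta\|^2\;\operatorname{Av}\|g_S\|^4\big)^{1/2}\to_p0.\tag{C.2}$$

The validation error of the split $S$ is

$$\langle\epsilon^2\rangle_S+\theta_S^\tau\langle VV^\tau\rangle_S\,\theta_S-2\theta_S^\tau\langle V\epsilon\rangle_S.$$

By (C.1) and (C.2), $T_c$ times the average of the second term is $\operatorname{Av}g_S^\tau\Delta^{-1}g_S+o_p(1)=k\sigma^2+o_p(1)$. For the third term, the vector

$$T_c^{1/2}\langle V\epsilon\rangle_S=\frac{T}{T_v}\,T_c^{1/2}\langle V\epsilon\rangle-\frac{T_c}{T_v}\,g_S$$

has average squared norm $o_p(1)$. By the Cauchy–Schwarz inequality, the third term averages to $o_p(1/T_c)$. ∎

*Proof of Theorem 2.2.* By Theorem 2.1, we may suppose that $\hat D_0(A)=D_*$ and $h_0/2\le\hat h(A)\le2h_0$ for all $A\supseteq A_*$. Lemma B.3 is uniform in $h$, so it applies at the selected bandwidths. Its first two bounds show that the smoothing errors change each empirical moment by $o_p(1)$.

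(i) Let $D$ be the set used to form $V_{tA}$; there are finitely many possibilities. By (C.1), the second moments of $(Z_t,V_{tA})$ over $S$ approach those of $(Y_t-E[Y_t|X_{tD_*}],\eta_{tA})$, uniformly in $S$. As $\Delta_{A,D}>0$, every validation error is at least

$$\min_\theta E\{Y_t-E[Y_t|X_{tD_*}]-\eta_{tA}^\tau\theta_A\}^2+o_p(1),$$

where $\theta\in R^p$ vanishes off $A$. Conditioning on $X_t$ bounds this expectation below by $\sigma^2+(\beta-\theta)^\tau\Delta_{A_0,D_q}(\beta-\theta)$. This is at least $\sigma^2+c$, because $A$ omits a nonzero coefficient.

(ii) Put $\epsilon_t=Z_t-V_{tA}^\tau\beta_A$. Both $\epsilon_t-e_t$ and $V_{tA}-\eta_{tA}$ are linear combinations of smoothing errors at $D_*$, with $\rho\asymp h_0^\kappa$. By Lemma B.3, A.1 and A.6(iv),

$$\langle V_A\epsilon\rangle=\langle\eta_Ae\rangle+O_\prec(h_0^\kappa)=O_p(T^{-1/2})+O_\prec(h_0^\kappa)=o_p(T_c^{-1/2}).$$

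The other hypotheses of Lemma C.1 hold with $\Delta=\Delta_{A,D_*}$, by convergence of the empirical moments and $E[e_t^2|U_t,X_t]=\sigma^2$. It remains to identify $\Lambda_T$.

Under common smoothing, $\epsilon_t=Z_t-V_t^\tau\beta$ does not depend on $A$, and we take $\Lambda_T=\operatorname{Av}\langle\epsilon^2\rangle_S$.

Under separate smoothing, take $\Lambda_T=\operatorname{Av}\langle e^2\rangle_S$. By Lemma B.3, given the data, $\langle\epsilon^2-e^2\rangle_S$ has mean $O_\prec(h_0^\kappa)$ and variance $O_\prec(h_0^\kappa/T)=O_\prec(h_0^{2\kappa})$. Its average over the splits is therefore $O_\prec(h_0^\kappa)$, which is $o_p(1/T_c)$ by A.6(iv).

In both cases $\Lambda_T\to_p\sigma^2$ by (C.1). ∎

*Proof of Theorem 2.3.* If $p=1$, then $\hat A=A_*$. If $p\ge2$, Theorem 2.2(i) excludes the sets that do not contain $A_*$, and Theorem 2.2(ii) excludes those that contain it strictly. So $P(\hat A=A_*)\to1$. Now apply Theorem 2.1 with $A=A_*$. ∎
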